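# Tight Depth–Width Trade-offs of Floating-Point Neural Networks for Every Reduction Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating-point neural networks can represent all functions on large floating-point domains, whichever reduction order is used for their sums. We show that this independence of the order does not extend to the size of the network, and we quantify the dependence for every order. To this end, we introduce a rank of summation trees and use it to define a combinatorial capacity $\Lambda_{\mathcal S}(L,W)$ of a reduction order $\mathcal S$. In a fixed floating-point format, the largest parity function representable with $L$ layers and width $W$ has $2^{\Theta(\Lambda_{\mathcal S}(L,W))}$ inputs, with constants independent of $\mathcal S$, $L$, and $W$. The same capacity determines the worst-case cost of simulating shallow Boolean circuits, and of reproducing under $\mathcal S$ the Boolean functions of two-layer networks built for other orders. The lower bound holds for all activation functions. The matching construction covers the standard activations, including their inexact implementations.

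## I. Introduction

The classical theory of neural network expressivity asks which functions a network can compute and how large it must be to compute them. It usually assumes real arithmetic. Deployed networks use floating-point arithmetic, where addition is not associative, so their outputs depend on the *reduction order* in which sums are evaluated.

Recent works have studied the first question in this setting. Exact representation of floating-point functions was established for ReLU and step networks in [1], and for general activations under left-to-right summation in [2]. Park, Hwang, Lee, and Park [3] then removed the assumption on the order: under mild conditions on the activation, four layers represent every function on a large domain under every reduction order. Their proof embeds a left-to-right sum in a long path of the given summation tree, which can require exponentially many summands. It is natural to ask whether a better construction could make the size of the network, too, essentially independent of the order.

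Existing results on size concern particular orders. Li, Liu, Zhou, and Ma [4] proved that fixed-precision left-to-right summation has constant-depth, polynomial-size circuits. Together with circuit lower bounds [5], this makes parity hard under that order. They left summation along trees for future work. Blocked and pairwise sums inside attention are considered in [6, App. H.1], and the effect of the tree on rounding error is studied in [7], [8]. To our knowledge, no matching bounds on network size are known for general reduction orders.

Two difficulties arise in the general case. A summation tree may mix long paths and balanced parts at many scales. Moreover, all units of a layer share one tree, so a useful part of the tree may be too small to serve many units at once.

### A. Contribution

Our first contribution is a lower bound for every reduction order and every activation function (Theorem 3). We define a rank of summation trees and show that a floating-point sum along a tree of rank $r$ multiplies probabilistic degree by at most $2^{O(r)}$. We also show that high-rank parts of a tree help little unless there are many disjoint ones.

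Our second contribution is a matching construction (Theorem 4). A single sum along any tree of rank $r$ can evaluate every monotone Boolean formula of depth $\Omega(r)$.

Our third contribution combines these into a trade-off between depth and width that is tight, up to constant factors in the exponent, for all orders simultaneously (Theorem 5). For example, with $L$ layers and $h$-level blocked summation, parity on $d$ bits requires and admits width $\exp(d^{\Theta(1/(hL))})$. Thus the theorem of [3] has no order-independent analogue for polynomial-size networks of constant depth. On the other hand, polynomial overhead in width is always achievable for Boolean functions if the depth may grow, and we determine the worst-case growth for two-layer networks (Corollary 7).

The lower bound builds on the polynomial method of Razborov and Smolensky [9], [10], and on the observation in [4] that rounded addition is aperiodic. The closest degree bound that we know is that of Rossman and Srinivasan [11], for formulas of given size and depth. From [2], [3] we take the ideas of padding a sum with zeros and steering an accumulator by adding constants.

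## II. Preliminaries

### A. Notations

Logarithms have base two, and $[n]=\{1,\dots,n\}$. For $n\ge2$, let $J(n)=1+\lfloor\log\log n\rfloor$. The parity function on $\{0,1\}^d$ is $\mathrm{Par}_d(x)=\sum_i x_i \bmod 2$.

Unless stated otherwise, a *circuit* has arbitrary Boolean gates of fan-in two, and its inputs count as nodes of depth zero. A *monotone formula* is built from variables using AND and OR of fan-in two.

### B. Floating-Point Arithmetic

We use the model of [3]. The set $\mathbb F$ consists of the finite floats with $p$ mantissa bits and $q$ exponent bits, where $2\le p\le2^{q-1}-3$. In particular, $2^{p+2}\in\mathbb F$ and $1/2$ is a normal number. Let $\overline{\mathbb F}=\mathbb F\cup\{\pm\infty,\mathrm{NaN}\}$. The operations $\oplus$ and $\otimes$ round to nearest, with ties to even.

The format is fixed throughout. **All unspecified constants, including those in $O$, $\Omega$, and $\Theta$, depend only on the format.**

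### C. Reduction Orders and Their Trees

A *tree* is a rooted full binary tree, and $|T|$ is its number of leaves. A *subtree* consists of a node and all its descendants. We write $\Sigma(z_1,\dots,z_n;T)$ for the result of placing the $z_i$ at the leaves and applying $\oplus$ at every internal node. A *reduction order* is a sequence $\mathcal S=(T_n)_{n\ge1}$, where $T_n$ has leaf set $[n]$. As in [3], trees of different sizes need not be related.

For a nonempty set $A$ of leaves, the *induced tree* $T|_A$ is obtained by keeping the paths from the root to $A$ and suppressing nodes with one child. If all leaves outside $A$ hold zero, then summation along $T$ equals summation along $T|_A$. The *skeleton* of a family of disjoint subtrees is the tree induced by one leaf from each. Its shape does not depend on the chosen leaves.

The *Strahler number* $s(T)$ is the largest height of a perfect binary tree induced in $T$; see [12].

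### D. Floating-Point Neural Networks

An $L$-layer $\sigma$ network under $\mathcal S$ has layers $0,\dots,L$, with $d_0,\dots,d_L$ units. Layer $0$ holds the input, and $d_L=1$. A unit in layer $\ell\ge1$ receives the values $z_1,\dots,z_n$ of the preceding layer and computes its *preactivation*
$$\Sigma(w_1\otimes z_1,\dots,w_n\otimes z_n;T_n)\oplus b,\qquad w_i,b\in\mathbb F.$$
If $\ell<L$, it then applies $\sigma:\overline{\mathbb F}\to\overline{\mathbb F}$. The *width* is $\max_\ell d_\ell$, which includes the input layer. A network *represents* a Boolean function $f$ if its output equals $f$ on $\{0,1\}^{d_0}$.

## III. Main Results

We first give a necessary condition on the size of a network (Section III-A), and then a sufficient condition (Section III-B). We show that they match (Section III-C) and evaluate them for common orders (Section III-D).

### A. Necessary Condition on Depth and Width

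Let $m_j=2^{2^{j-1}}$, so that $(m_1,m_2,m_3,m_4)=(2,4,16,256)$.

**Definition 1 (Rank).** A single leaf has rank zero. For any other tree,
$$\operatorname{rk}(T)=\max\Big(j+\min_{i\in[m_j]}\operatorname{rk}(U_i)\Big),$$
where the maximum is over all $j\ge1$ and all families $U_1,\dots,U_{m_j}$ of disjoint subtrees of $T$. A family attaining the maximum is a *witness*, and $j$ is its *index*.

The numbers $m_j$ reflect the cost of writing a formula of depth $j$ in conjunctive normal form (CNF), which is doubly exponential in $j$. The next definition accounts for the sharing of a tree among the units of a layer.

**Definition 2 (Capacity).** Let $\operatorname{rk}_k(T)$ be the largest $r$ such that $T$ has $k$ disjoint nonempty sets of leaves, each inducing a tree of rank at least $r$. Set $\operatorname{rk}_k(T)=0$ if $|T|<k$. For integers $W\ge4$ and $L\ge1$, define
$$\lambda_{\mathcal S}(W,k)=\max_{n\le W}\operatorname{rk}_k(T_n),\qquad
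\Lambda_{\mathcal S}(L,W)=\max_{2\le k\le\sqrt W}\min\{\log k,\;L\,\lambda_{\mathcal S}(W,k)\},$$
where $k$ ranges over integers.

These quantities depend only on the shapes of the trees. The proof of the following theorem is in Section VII.

**Theorem 3.** *There is a constant $C_1$ with the following property. Let $\mathcal S$ be any reduction order, $\sigma$ any activation function, and $W\ge4$. Suppose that an $L$-layer $\sigma$ network of width at most $W$ under $\mathcal S$ agrees with $\mathrm{Par}_d$ on at least $9/10$ of $\{0,1\}^d$. Then, for every integer $2\le k\le\sqrt W$,*
$$d\le k^8\,2^{C_1L\lambda_{\mathcal S}(W,k)}.$$

Theorem 3 also applies to every target function on a larger floating-point domain whose restriction to $\{0,1\}^d$ is parity.

### B. Sufficient Condition on Depth and Width

Our construction evaluates the activation at only two points.

**Condition 1.** There is $w\in\mathbb F$ with $|w|\le2$ such that
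$$|w\otimes\sigma(0)|<\tfrac12<w\otimes\sigma(1)<1.$$

Consider the activations treated in [3]: Identity, ReLU, ELU, SeLU, GELU, Swish, Mish, Sigmoid, $\tanh$, and $\sin$. Each has value $0$ or $1/2$ at zero and a value in $[0.73,1.051]$ at one. Their correctly rounded versions satisfy Condition 1 with $w=7/8$. The same $w$ works for implementations with at most $10$ ulp error when $p\ge7$, since then $|\sigma(0)|\le0.54$ and $0.69\le\sigma(1)\le1.13$.

The proof of the following theorem is in Section VIII.

**Theorem 4.** *There is a constant $C_2\ge1$ with the following property. Let $\sigma$ satisfy Condition 1, and let $L\ge2$ and $t\ge1$ be integers. Suppose that $f$ has a circuit with at most $N$ nodes and depth at most $(L-1)t$. If*
$$\lambda_{\mathcal S}(W,2N)\ge C_2t,$$
*then an $L$-layer $\sigma$ network of width at most $W$ represents $f$ under $\mathcal S$.*

### C. Tight Trade-off for Every Reduction Order

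**Theorem 5.** *There is a constant $W_0$ with the following property. Let $\mathcal S$ be any reduction order, let $\sigma$ satisfy Condition 1, and let $L\ge2$ and $W\ge W_0$. Let $\mathcal C$ be the class of Boolean functions represented by $L$-layer $\sigma$ networks of width at most $W$ under $\mathcal S$. Let $P$, $D$, and $Q$ be the largest integers such that $\mathcal C$ contains, respectively,*

- *the function $\mathrm{Par}_P$;*
- *every function of at most $2^D$ variables that has a circuit of depth at most $D$;*
- *every Boolean function represented by a two-layer network of width at most $Q$, with any activation and under any reduction order.*

*Then each of $\log P$, $D$, and $\log Q$ is $\Theta(\Lambda_{\mathcal S}(L,W))$.*

The proof is in Section IX-B. The constants are uniform in $\mathcal S$, $\sigma$, $L$, and $W$, so the depth may grow with the width. They are large, and the theorem is an asymptotic statement about a fixed format. Some dependence on the format is unavoidable: if $2^p\ge d^2$, the usual two-layer ReLU network of width $d$ for parity is evaluated exactly under every order.

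### D. Consequences for Common Reduction Orders

*Pairwise* summation recursively splits the terms into two halves whose sizes differ by at most one. The *$h$-level blocked* order sums $n$ terms in $h$ rounds. Each round adds consecutive groups of $\lceil n^{1/h}\rceil$ values from left to right. The *$h$-hybrid* order sums blocks of $2^{h-1}$ terms pairwise, and then adds the block sums from left to right. The last group or block may be incomplete.

**Lemma 6.** *For $L,h\ge1$ and $W\ge4^h$, the capacities are as follows, up to absolute constant factors.*

| Order $\mathcal S$ | $\Lambda_{\mathcal S}(L,W)$ |
|---|---|
| left-to-right | $\min\{\log W,\ L\log\log W\}$ |
| $h$-hybrid | $\min\{\log W,\ L(h+\log\log W)\}$ |
| $h$-level blocked | $\min\{\log W,\ Lh\log((\log W)/h)\}$ |
| pairwise | $\log W$ |

The proof is in Section IX-A. The two middle rows show that the Strahler number cannot replace the rank. Both orders have maximum Strahler number $h$. Yet for $L=2$ and $h=\lceil\log\log W\rceil$, their largest representable parities have $(\log W)^{\Theta(1)}$ and $(\log W)^{\Theta(\log\log W)}$ inputs, respectively.

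**Corollary 7.** *Let $\sigma$ satisfy Condition 1.*

*(a) Fix $h\ge1$ and $L\ge2$. Under the $h$-level blocked order, the least width of an $L$-layer $\sigma$ network representing $\mathrm{Par}_d$ is $\exp(d^{\Theta(1/(hL))})$ as $d\to\infty$. Under pairwise summation it is $d^{\Theta(1)}$.*

*(b) Suppose that a Boolean function is represented by an $\ell$-layer network of width $N\ge4$ under some order. Then, under every order, it is represented by a $\sigma$ network of width $(\ell N)^{O(1)}$ with $O(\ell\log N/\log\log N)$ layers. For $\ell=2$ and the left-to-right target order, this number of layers is optimal in the worst case among networks of polynomial width.*

The proof is in Section IX-C.

## IV. Additional Notations and Definitions for Proofs

When $\sigma$ satisfies Condition 1, put
$$\varepsilon=w\otimes\sigma(0),\quad\theta=w\otimes\sigma(1),\quad B=2^{p+1},\quad M=B\theta,\quad\mathcal K=\{0,\pm\theta,\pm2\theta,M\}.$$
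Since $\theta$ is a float in $(1/2,1)$, the number $M$ is an integer with $2^p<M<B$. Every element of $\mathcal K$ equals $w'\otimes\sigma(1)$ for some $w'\in\{0,\pm w,\pm2w,Bw\}\subset\mathbb F$. The *codes* of the bit $0$ are $0$ and $\varepsilon$. The codes of the bit $1$ are $1$ and $\theta$.

**Definition 8 (Universal tree).** A tree *evaluates* a Boolean function $\varphi(y)$ if its leaves can be labeled by variables and elements of $\mathcal K$ so that the following holds. For every $y$, and every replacement of each variable leaf by a code of its value, the sum along the tree is exactly $\varphi(y)\in\{0,1\}$. For $D\ge1$, a tree is *$D$-universal* if it evaluates every monotone formula of depth at most $D$. Every tree is called $0$-universal.

By padding with zeros, a tree evaluates whatever one of its induced trees evaluates. We will also use the following composition rule.

$(\ast)$ *If $T$ has disjoint $D_2$-universal subtrees whose skeleton is $D_1$-universal, where $D_1\ge1$, then $T$ is $(D_1+D_2)$-universal.*

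For $D_2=0$, this is padding. Otherwise, label the skeleton for the top $D_1$ levels of the formula. Each subtree then evaluates the required subformula, or supplies the required constant from one leaf. All remaining leaves hold zero.

**Definition 9 (Probabilistic degree).** Let $g:\{0,1\}^d\to Y$, where $Y$ is finite. Define $\deg(g)$ as the least integer $\Delta\ge1$ for which there is a random family $(P_y)_{y\in Y}$ of polynomials over $\mathrm{GF}(3)$, of degree at most $\Delta$, such that for every $x$,
$$\Pr\big[P_y(x)=\mathbf 1_{g(x)=y}\text{ for all }y\in Y\big]\ge3/4.$$

We use two published results.

- **Smolensky [10].** Every polynomial over $\mathrm{GF}(3)$ that agrees with $\mathrm{Par}_d$ on at least $2/3$ of $\{0,1\}^d$ has degree $\Omega(\sqrt d)$.
- **Chandra, Fortune, and Lipton [13].** Let $\mathcal M$ be a finite monoid that is *aperiodic*, meaning that for some $n$, all its elements satisfy $\mu^n=\mu^{n+1}$. There is $c_0$, depending on $\mathcal M$, such that the product of $k\ge2$ elements is computed by an unbounded fan-in AND/OR/NOT circuit of depth at most $c_0$ and size at most $k^{c_0}$.

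From now on, $\mathcal M$ is the monoid of maps on $\overline{\mathbb F}$ generated under composition by $\tau_u(z)=z\oplus u$, for $u\in\overline{\mathbb F}$.

## V. Technical Lemmas on Reduction Trees

**Lemma 10.**

*(a) Subtrees and induced trees of $T$ have rank at most $\operatorname{rk}(T)$.*

*(b) If $|T|\ge2$, then $J(|T|)\le\operatorname{rk}(T)\le\log|T|$, and every witness has index at most $J(|T|)$.*

*(c) The quantity $\lambda_{\mathcal S}(W,k)$ is nonincreasing in $k$. For $2\le k\le\sqrt W$, it is at least $\max\{1,J(W)/3\}$.*

*Proof.* Disjoint subtrees of $T|_A$ are induced in disjoint subtrees of $T$, so (a) follows by induction on $|T|$. A subtree is a special case of an induced tree.

For (b), note that $m_j\le|T|$ exactly when $j\le J(|T|)$. Taking single leaves as the subtrees gives the lower bound. The upper bound follows by induction, since $m_j\ge2^j$ and some member of a witness has at most $|T|/m_j$ leaves.

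For (c), monotonicity is immediate. Let $\kappa=\lfloor\sqrt W\rfloor\ge2$. The tree $T_W$ has $k$ disjoint sets of $\kappa$ leaves, so $\lambda_{\mathcal S}(W,k)\ge J(\kappa)\ge1$. Since $W\le\kappa^3$, we have $J(W)\le J(\kappa)+2\le3J(\kappa)$. ∎

**Lemma 11.** *Let $s\ge1$ be an integer with $s(T)\le s$.*

*(a) If $T$ has height less than an integer $H$, then $|T|\le H^s$.*

*(b) We have $\operatorname{rk}(T)\le s\log\big(2+2(\log|T|)/s\big)$.*

*Proof.* Among disjoint subtrees of a tree $U$, at most one has Strahler number $s(U)$. Indeed, two such subtrees would give an induced perfect tree of height $s(U)+1$.

(a) At each internal node, mark one child with a smaller Strahler number. A path from the root to a leaf is determined by the steps at which it enters a marked child. There are at most $s$ such steps among $H-1$ possible ones, so there are at most $H^s$ paths.

(b) Take a witness of index $j$. At least $m_j-1\ge2^{2^{j-1}-1}$ of its members have a smaller Strahler number than $T$. Pass to the smallest of these, whose rank is at least $\operatorname{rk}(T)-j$. Repeat until a leaf is reached. This produces indices $j_1,\dots,j_t$, with $t\le s$, such that
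$$\operatorname{rk}(T)\le\sum_i j_i,\qquad\sum_i(2^{j_i-1}-1)\le\log|T|.$$
If $t\ge1$, concavity of the logarithm gives $\sum_i j_i\le t\log(2+2(\log|T|)/t)$. This expression increases with $t$. ∎

The next lemma says that a tree either has many disjoint parts of high rank, or owes its high rank to few leaves.

**Lemma 12.** *Let $k\ge2$, $W\ge4$, $|T|\le W$, and $\operatorname{rk}_k(T)\le r$. There are disjoint subtrees of $T$, with fewer than $k^2$ leaves in total, such that contracting each to a leaf gives a tree $T^*$ with*
$$\operatorname{rk}(T^*)\le2r+J(W).$$

*Proof.* If $|T|<k$, contract $T$ itself. Otherwise, call a subtree *heavy* if it has at least $k$ leaves, and *light* if not. The maximal light subtrees are disjoint, so fewer than $k$ of them have rank greater than $r$. Contract these. They have fewer than $k^2$ leaves in total. Every subtree of $T^*$ that is not the image $U^*$ of a heavy subtree $U$ now has rank at most $r$.

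The minimal heavy subtrees are disjoint, and each has at least $k$ leaves. Hence their skeleton is induced by each of $k$ disjoint sets of leaves. If $A$ is one of these sets, then $\operatorname{rk}(T|_A)\le r$. Every heavy subtree $U$ meets $A$, and we write $U|_A$ for the tree induced by its leaves in $A$.

We prove by induction on $|U|$ that every heavy $U$ satisfies
$$\operatorname{rk}(U^*)\le\operatorname{rk}(U|_A)+r+J(W).$$
Take a witness for $U^*$, of index $j\le J(W)$. If one of its members is not the image of a heavy subtree, then $\operatorname{rk}(U^*)\le j+r$, which suffices. Otherwise, its members are $U_i^*$ for disjoint heavy subtrees $U_i$. The trees $U_i|_A$ are disjoint subtrees of $U|_A$, so the induction hypothesis gives
$$\operatorname{rk}(U^*)\le j+\min_i\operatorname{rk}(U_i|_A)+r+J(W)\le\operatorname{rk}(U|_A)+r+J(W).$$
Taking $U=T$ proves the lemma. ∎

## VI. Technical Lemmas on Floating-Point Summation

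**Lemma 13.** *There is a constant $c>0$ such that, if $k\ge2$ and $\deg(g_i)\le\Delta$ for all $i\in[k]$, the following hold.*

*(a) For every map $\psi$, we have $\deg(\psi\circ g_1)\le\Delta$.*

*(b) If the $g_i$ are Boolean, their AND and their OR have degree $O(\Delta\log k)$.*

*(c) If the $g_i$ take values in $\mathcal M$, their product has degree at most $(2\log k)^c\Delta$.*

*Proof.* (a) Add the polynomials $P_y$ over each fiber of $\psi$.

(b) We first reduce the error for a Boolean function to any $\eta<1/4$. Take $O(\log(1/\eta))$ independent copies of its polynomial $P_1$. Their squares take values in $\{0,1\}$, so we can substitute them into the multilinear polynomial for majority. By Hoeffding's inequality, the error is at most $\eta$. The degree grows by a factor $O(\log(1/\eta))$.

Do this for each $g_i$ with $\eta=1/(8k)$, and substitute the results for the $y_i$ in Razborov's polynomial [9], [10]
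$$1-\prod_{a=1}^2\Big(1-\Big(\sum_{i=1}^k\alpha_{a,i}y_i\Big)^2\Big).$$
For independent uniform $\alpha_{a,i}\in\mathrm{GF}(3)$, this polynomial computes OR with error at most $1/9$. The total error is at most $1/8+1/9<1/4$. AND follows by negation.

(c) We check that $\mathcal M$ is aperiodic, extending the argument of [4] to infinities and NaN. Let $\mu$ be a composition of maps $\tau_u$. If all the $u$ are finite, then $\mu$ fixes NaN and is nondecreasing on $\mathbb F\cup\{\pm\infty\}$. Otherwise, the image of $\mu$ lies in $\{\pm\infty,\mathrm{NaN}\}$, and $\mu$ sends each of these three points to itself or to NaN. In both cases, $\mu$ has no cycle of length greater than one. Hence $\mu^n=\mu^{n+1}$ for $n=|\overline{\mathbb F}|$.

Apply (a) and (b) at each level of the circuit from [13]. The indicator of each possible product then has degree $(O(\log k))^{O(1)}\Delta$. Reducing each error to $1/(4|\mathcal M|)$ costs a constant factor and makes all indicators simultaneously correct with probability at least $3/4$. Since $2\log k\ge2$, the constants can be absorbed into $c$. ∎

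**Lemma 14.** *There is an integer constant $G\ge1$ such that, under Condition 1, every monotone CNF with nonempty clauses and $\nu\ge1$ variable occurrences is evaluated by a left-to-right sum of at most $G\nu$ terms.*

*Proof.* The floats with $2^p\le|z|\le B$ are the integers in that range, and those with $B\le|z|\le2B$ are the even integers. Also $B\ge8$.

Since $1/2<\theta<1$, adding $\theta$ moves every float $z\in[-B,B)$ into $(z,B]$. It fixes $B$ and all floats with $B+2\le|z|\le2B$. Let $\uparrow$ denote $|\mathbb F|$ successive additions of $\theta$. This operation sends all floats in $[-B,B]$ to $B$, and it fixes $\pm(B+2)$ and $\pm(B+4)$. Define $\downarrow$ symmetrically, using $-\theta$.

Since $1<2\theta<2$, adding $2\theta$ acts by
$$(-B-4,\,-B-2,\,-B,\,B-1,\,B,\,B+2)\mapsto(-B-2,\,-B,\,\zeta,\,B,\,B+2,\,B+4),$$
where $\zeta\in\{-B+1,-B+2\}$. Adding $-2\theta$ acts symmetrically.

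The accumulator uses three states. State $R=-B-4$ means that a completed clause is false. Otherwise, the state is $B$ if the current clause is already satisfied, and $B-1$ if it is not.

*Initialization.* Start at zero, apply $\uparrow$, and add $-\theta$. The result is $B-1$.

*Reading a clause.* Add the codes of its variables. A code of $0$ has magnitude below $1/2$ and fixes all three states. A code of $1$ sends $(R,B-1,B)$ to $(R,B,B)$. When that code is exactly $1$, the ties at $R+1$ and $B+1$ round to $R$ and $B$, whose last mantissa bits are zero.

*Closing a clause.* Add the following constants:
$$\begin{aligned}
(R,B-1,B)&\xrightarrow{2\theta,\ \downarrow}(-B-2,-B,B+2)\xrightarrow{2\theta,\ \downarrow}(-B,-B,B+4)\\
&\xrightarrow{-2\theta,\ -2\theta}(R,R,B)\xrightarrow{-\theta}(R,R,B-1).
\end{aligned}$$
After the last clause, the state is $B-1$ if the CNF is true and $R$ if it is false.

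*Output.* Apply
$$(R,B-1)\xrightarrow{2\theta,\ \downarrow}(-B-2,-B)\xrightarrow{2\theta}(-B,\zeta).$$
If $\zeta=-B+2$, add $-\theta$. In either case, the pair is now $(-B,-B+1)$. Adding $\theta$ exactly $B-M$ times gives $(-M,-M+1)$, because $-M+1\le-2^p$. Finally, adding $M$ gives $(0,1)$.

There are at most $\nu$ clauses, and each stage adds $O(|\mathbb F|)$ constants. ∎

The next lemma is the standard balancing argument of Spira and Brent; see [14].

**Lemma 15.** *A Boolean function represented by an $\ell$-layer network of width at most $N$, where $N\ge2$, has a circuit of depth $O(\ell\log N)$ with $\ell N^{O(1)}$ nodes. This holds for every activation and every order.*

*Proof.* Encode each float with a constant number of bits. A tree with $n\ge4$ leaves has a subtree with between $n/3$ and $2n/3$ leaves. Evaluate that subtree. In parallel, evaluate the rest of the tree for each of its $|\overline{\mathbb F}|$ possible values, and then select the correct result in constant depth. Each subproblem has at most $2n/3+1$ leaves. The resulting depth is $O(\log n)$, so the size is $n^{O(1)}$. Products, biases, and activations have circuits of constant size. Apply this construction to every unit. ∎

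## VII. Proofs on the Necessary Condition

### A. Degree of a Sum along a Tree

**Lemma 16.** *Let $C=6c$, with $c$ as in Lemma 13. If $g_1,\dots,g_n:\{0,1\}^d\to\overline{\mathbb F}$ have degree at most $\Delta$, then*
$$\deg\big(\Sigma(g_1,\dots,g_n;T)\big)\le2^{C\operatorname{rk}(T)}\Delta.$$

*Proof.* We use induction on $r=\operatorname{rk}(T)$. If $r=0$, then $T$ is a leaf and the claim is immediate.

Let $r\ge1$. Two disjoint subtrees of rank $r$ would give $T$ rank at least $r+1$. Thus the roots of the subtrees of rank $r$ form a path that starts at the root of $T$ and ends at an internal node. Let $U_1,U_2$ be the subtrees at the two children of that node. Let $U_3,\dots,U_e$ be the other subtrees hanging from the path, listed from bottom to top. If $u_i(x)$ is the sum along $U_i$, then commutativity of $\oplus$ shows that the sum along $T$ is
$$(\tau_{u_e(x)}\circ\dots\circ\tau_{u_1(x)})(0).\tag{1}$$

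Put $\delta_i=r-\operatorname{rk}(U_i)\in[r]$. By induction and Lemma 13(a),
$$\deg(\tau_{u_i})\le2^{C(r-\delta_i)}\Delta.\tag{2}$$
Moreover, for every $j\ge1$,
$$|\{i:\delta_i<j\}|<m_j,\tag{3}$$
since otherwise Definition 1 would give $\operatorname{rk}(T)\ge j+(r-j+1)$.

For a nonempty interval $I\subset[e]$, let $\mu_I$ be the product of the factors of (1) with indices in $I$. We claim that, for every $j\in\{1,2,4,\dots\}$,
$$\min_{i\in I}\delta_i\ge j\quad\Longrightarrow\quad\deg(\mu_I)\le2^{C(r-j/2)}\Delta.\tag{4}$$
This is vacuous for $j>r$. Assume that it holds for $2j$, and let $I$ satisfy the hypothesis for $j$.

Cut $I$ at its indices with $\delta_i<2j$. By (3), this writes $\mu_I$ as a product of at most $2m_{2j}$ factors. Each factor is either a single $\tau_{u_i}$ with $\delta_i\ge j$, or a product over an interval on which $\delta_i\ge2j$. By (2) and by (4) for $2j$, both kinds have degree at most $2^{C(r-j)}\Delta$. Since
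$$2\log(2m_{2j})=2+2^{2j}\le2^{3j},$$
Lemma 13(c) gives
$$\deg(\mu_I)\le2^{3cj}\,2^{C(r-j)}\Delta=2^{C(r-j/2)}\Delta.$$
This proves (4). Take $j=1$ and $I=[e]$, and apply Lemma 13(a) to (1). ∎

### B. Proof of Theorem 3

Let $r=\lambda_{\mathcal S}(W,k)$. By Lemma 10(c), $r\ge1$ and $J(W)\le3r$. For each $\ell<L$, apply Lemma 12 to $T_{d_\ell}$. The contracted tree has rank at most $5r$. Call a unit of layer $\ell$ *exceptional* if its leaf lies in a contracted subtree. The total number $E$ of exceptional units is less than $Lk^2$.

For $\alpha\in\overline{\mathbb F}^E$, modify the network so that each exceptional unit transmits its coordinate of $\alpha$ in place of the value it computes. Here an input unit is regarded as computing its input bit. At every unit of the next layer, the partial sum over each contracted subtree is then a constant. The whole sum is therefore a sum along the contracted tree.

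Inputs and constants have degree one. Weights, biases, and activations do not increase the degree, by Lemma 13(a). Thus Lemma 16 shows that every value computed in the modified network has degree at most
$$\Delta=2^{5CrL}.$$

Call $\alpha$ *consistent at $x$* if every exceptional unit computes the value it transmits. By induction over the layers, exactly one $\alpha$ is consistent at each $x$, namely the list of values in the original network. Therefore the original network outputs $1$ if and only if, for some $\alpha$, that $\alpha$ is consistent and the modified network outputs $1$.

This event is an OR of $|\overline{\mathbb F}|^E$ events, each an AND of $E+1$ Boolean functions of degree at most $\Delta$. By Lemma 13(b), its indicator has degree
$$O\big((E+1)^2\Delta\big)=O(L^2k^4\Delta).$$
By averaging, some polynomial of this degree agrees with $\mathrm{Par}_d$ on at least $\frac9{10}\cdot\frac34>\frac23$ of the inputs. Smolensky's theorem gives $d=O(L^4k^8\,2^{10CrL})$. Since $r\ge1$, the factor $O(L^4)$ can be absorbed by choosing $C_1$ large enough. ∎

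## VIII. Proofs on the Sufficient Condition

Throughout this section, $\sigma$ satisfies Condition 1.

### A. Trees of Large Rank Are Universal

**Lemma 17.** *There is an integer constant $a\ge1$ such that, for every $D\ge1$, every tree with at least $m_{aD}$ leaves is $D$-universal.*

*Proof.* A monotone formula of depth at most $D$ has at most $2^D$ variables. It therefore has a monotone CNF with at most $2^D2^{2^D}\le2^{2^{D+1}}$ variable occurrences. Put $H=G\,2^{2^{D+1}}$.

A tree of height at least $H$ induces a left-to-right sum of more than $H$ terms. To see this, take a deepest leaf and one leaf from each subtree hanging from its path, as in [3]. By Lemma 14, such a tree is $D$-universal.

The case $D=1$ shows that the perfect tree of height $16G$ is $1$-universal. By $(\ast)$, the perfect tree of height $16GD$ is $D$-universal.

Consequently, a tree that is not $D$-universal has height less than $H$ and Strahler number less than $16GD$. By Lemma 11(a), it has at most $H^{16GD}$ leaves. Since $\log\log(H^{16GD})=O(D)$, this is less than $m_{aD}$ for a sufficiently large constant $a$. ∎

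**Lemma 18.** *There is a constant $C'\ge1$ such that, for every $D\ge0$, every tree of rank at least $C'D$ is $D$-universal.*

*Proof.* Let $b=a2^{a-1}$ and $C'=b+2a$. We use induction on $D$, the case $D=0$ being trivial. Let $D\ge1$ and $r=\operatorname{rk}(T)\ge C'D>b$. We claim that, for some $D_1\ge1$, the tree $T$ has at least $m_{aD_1}$ disjoint subtrees of rank at least $r-C'D_1$.

*Case 1: some subtree of rank at least $r-b$ has a witness of index $j\ge a$.* Let $D_1=\lfloor j/a\rfloor$, so that $aD_1\le j\le2aD_1$. The witness has at least $m_{aD_1}$ members, each of rank at least $r-b-j\ge r-C'D_1$.

*Case 2: there is no such subtree.* Then every subtree $U$ of rank at least $r-b$ has two disjoint subtrees of rank at least $\operatorname{rk}(U)-a$. Starting from $T$, split every current subtree in this way for $2^{a-1}$ rounds. This gives $m_a$ disjoint subtrees of rank at least $r-b$. Take $D_1=1$.

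This proves the claim. By induction, the subtrees are $\max\{D-D_1,0\}$-universal. Their skeleton is $D_1$-universal by Lemma 17. The conclusion follows from $(\ast)$. ∎

### B. Proof of Theorem 4

Set $C_2=2C'$. Call each node of the circuit, and the negation of each node, a *signal*. There are at most $2N$ signals. By hypothesis and Lemma 18, some $T_n$ with $2N\le n\le W$ has disjoint leaf sets $A_g$, one for each signal $g$, that induce $2t$-universal trees. Every hidden layer will have $n$ units.

Any function of two bits is a monotone formula of depth at most two in those bits and their negations. Hence every signal of depth at most $\ell t$ is a monotone formula of depth at most $2t$ in the signals of depth at most $(\ell-1)t$.

For each layer $\ell\in[L]$ and each signal $g$ of depth at most $(\ell-1)t$, we construct a *row for $g$*. This is a choice of weights and bias that gives a unit of layer $\ell$ the preactivation $g(x)$ exactly. A row for the constant $1$ is always available, with zero weights and bias one. In layer $1$, rows for $x_i$ and $1-x_i$ use a single nonzero weight.

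Suppose that the rows for layer $\ell<L$ have been constructed. For every signal $g$ of depth at most $\ell t$, label $T_n|_{A_g}$ to evaluate the corresponding formula. Assign the units of layer $\ell$ as follows. If leaf $i$ is labeled by a signal, give unit $i$ the row for that signal. Otherwise, give it the row for $1$. There are no conflicts, because the sets $A_g$ are disjoint and rows may be repeated.

The row for $g$ in layer $\ell+1$ has weight $w$ at the variable leaves of $A_g$. At the constant leaves of $A_g$, it has the weights that produce the required elements of $\mathcal K$ from $\sigma(1)$. Its other weights and its bias are zero. All values in layer $\ell$ are $\sigma(0)$ or $\sigma(1)$, which are finite, so zero weights contribute zero. The variable leaves receive codes of their signals. Thus the preactivation is exactly $g(x)$.

Finally, give the unit of layer $L$ the row for the output of the circuit. ∎

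## IX. Proofs of the Trade-off and Its Consequences

### A. Proof of Lemma 6

For every order, Definition 2 and Lemma 10(a) give
$$\Lambda_{\mathcal S}(L,W)\le\min\Big\{\tfrac12\log W,\ L\max_{n\le W}\operatorname{rk}(T_n)\Big\}.$$

*Pairwise.* Let $t=\lfloor\frac12\log W\rfloor$. The tree $T_{4^t}$ has $2^t$ disjoint perfect subtrees of height $t$, each of rank $t$. Hence $\Lambda_{\mathcal S}(L,W)\ge t$.

*Blocked.* Let $y=(\log W)/h\ge2$. Each round increases the Strahler number by at most one. By Lemma 11(b), all trees with at most $W$ leaves have rank at most $h\log(2+2y)\le3h\log y$.

For the lower bound, put $u=\lfloor W^{1/(2h)}\rfloor\ge2$, so that $\log u\ge y/4$. Index the leaves of $T_{u^{2h}}$ by $h$ digits in base $u^2$. Divide the range of each digit into $u$ intervals of length $u$. This partitions the leaves into $k=u^h\le\sqrt W$ boxes, where $\log k\ge\frac14\log W$. Each box induces an $h$-level tree with groups of size $u$. Applying Definition 1 at each level shows that its rank is at least
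$$hJ(u)\ge h\max\{1,\log y-2\}\ge\tfrac h3\log y.$$
The case $h=1$ gives the left-to-right row.

*Hybrid.* Among two or more disjoint subtrees, at least one lies within a block and so has rank at most $h-1$. Thus all trees with at most $W$ leaves have rank at most $h-1+J(W)$. Conversely, $T_W$ has at least $k=\lfloor\sqrt W\rfloor$ complete blocks. Together with Lemma 10(c), this gives $\lambda_{\mathcal S}(W,k)\ge\max\{h-1,J(W)/3\}$. ∎

### B. Proof of Theorem 5

Write $\Lambda=\Lambda_{\mathcal S}(L,W)$ and $\kappa=\lfloor\sqrt W\rfloor$. Lemma 10(c) gives $\Lambda\ge\min\{\log\kappa,J(W)/3\}$. By choosing $W_0$ large, we may therefore assume that $\Lambda$ and $J(W)$ exceed any required constant. Since $\mathrm{Par}_{2^D}$ has a circuit of depth $D$, we have $D\le\log P$.

*Upper bound on $P$.* If $\Lambda=\log\kappa$, then $\log P\le\log W\le3\Lambda$. Otherwise, $k=\lfloor2^\Lambda\rfloor+1$ is at most $\kappa$ and satisfies $\Lambda<\log k\le2\Lambda$. The definition of $\Lambda$ then forces $L\lambda_{\mathcal S}(W,k)\le\Lambda$. Theorem 3 gives $\log P\le(16+C_1)\Lambda$.

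*Lower bound on $D$.* Let $k$ attain the maximum defining $\Lambda$, and put $r=\lambda_{\mathcal S}(W,k)\ge J(W)/3\ge C_2$. For $t=\lfloor r/C_2\rfloor$, we have
$$(L-1)t\ge\frac{Lr}{4C_2}\ge\frac{\Lambda}{4C_2}.$$
Let $D'=\lfloor\Lambda/(4C_2)\rfloor$. After unused gates are deleted, a circuit of depth at most $D'$ on at most $2^{D'}$ variables has at most $N=2^{D'+1}$ nodes. Since $2N\le2^\Lambda\le k$, Theorem 4 applies. Hence $D\ge D'=\Omega(\Lambda)$. This proves the assertions about $P$ and $D$.

*Bounds on $Q$.* By Lemma 15, there is a constant $c_1\ge1$ such that every Boolean function represented by a two-layer network of width at most $2^{D/c_1}$ has a circuit of depth at most $D$. Such a function has at most $2^D$ variables. Thus $\log Q=\Omega(\Lambda)$.

Conversely, apply the assertion about $P$ to the pairwise order with two layers and width $N$. By Lemma 6, whenever $N$ exceeds a constant, such a network represents parity on $N^{\Omega(1)}$ bits. If $N\le Q$, this parity function belongs to $\mathcal C$. Therefore $Q$ is finite, and $\log Q=O(1+\log P)=O(\Lambda)$. ∎

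### C. Proof of Corollary 7

(a) In the notation of Theorem 5, $\mathrm{Par}_d$ is representable if $d\le2^D$ and is not representable if $d>P$. For fixed $h,L$ and large $W$, Lemma 6 shows that $D$ and $\log P$ are $\Theta(hL\log\log W)$ under the blocked order. Under pairwise summation they are $\Theta(\log W)$. Solving for $W$ gives both claims.

(b) Lemma 15 gives a circuit of depth $O(\ell\log N)$ with at most $N'$ nodes, where $N\le N'\le\ell N^{O(1)}$. Take $W=\max\{(2N')^2,W_0\}$. For every order, Lemma 10(c) and the choice of $W_0$ give $\lambda_{\mathcal S}(W,2N')\ge J(W)/3\ge C_2$. Thus Theorem 4 applies with an integer $t=\Omega(\log\log N)$, which gives the stated depth and width.

For optimality, suppose that $L$ layers and width $W=N^{O(1)}$ suffice under left-to-right summation for all Boolean functions of two-layer networks of width at most $N$. Then $Q\ge N$. Theorem 5 and Lemma 6 give $\log N=O(L\log\log W)$, so $L=\Omega(\log N/\log\log N)$. ∎

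## References

[1] Y. Park, G. Hwang, W. Lee, and S. Park. Expressive power of ReLU and step networks under floating-point operations. *Neural Networks*, 175, 2024.

[2] G. Hwang, Y. Park, W. Lee, and S. Park. Floating-point neural networks can represent almost all floating-point functions. *ICML*, 2025.

[3] Y. Park, G. Hwang, W. Lee, and S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.

[4] Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024. arXiv:2402.12875.

[5] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[6] Rotary transformers recognize no new regular languages. arXiv:2612.47198.

[7] P. Blanchard, N. J. Higham, and T. Mary. A class of fast and accurate summation algorithms. *SIAM Journal on Scientific Computing*, 42, 2020.

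[8] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A second-moment theory for floating-point reduction trees. arXiv:2607.18758, 2026.

[9] A. A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41, 1987.

[10] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

[11] B. Rossman and S. Srinivasan. Separation of $\mathrm{AC}^0[\oplus]$ formulas and circuits. *ICALP*, 2017. arXiv:1702.03625.

[12] J. Esparza, M. Luttenberger, and M. Schlund. A brief history of Strahler numbers. *LATA*, 2014.

[13] A. K. Chandra, S. Fortune, and R. Lipton. Unbounded fan-in circuits and associative functions. *Journal of Computer and System Sciences*, 30, 1985.

[14] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.
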